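\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\CK}{\mathrm{CK}}
\newcommand{\NTK}{\mathrm{NTK}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\limspec}{\operatorname{lim\;spec}}
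\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}

\title{Bulk Spectral Evolution of the Conjugate Kernel and Neural Tangent Kernel in Linear-Width Networks Trained by Noisy SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the eigenvalue distributions of the Conjugate Kernel (CK) and Neural Tangent Kernel (NTK) change over training, for a nonlinear network whose width is proportional to the sample size $n$. One hidden layer is trained by single-sample SGD with label noise, at any constant step size below an explicit stability bound. Both spectra remain at their initial limits for $o(n)$ epochs. Over order $n$ epochs, or $n^2$ steps, they follow deterministic paths. The limit for the CK is the Marcenko-Pastur map of a nonlinear transform of the input spectrum, and this transform is computed by a dimension-free recursion. The limit for the NTK solves a related fixed-point equation. For sigmoidal activations with a nonzero linear part, we prove that the bulk elongates without bound, while the training error stays at the level set by the noise.
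\end{abstract}

\section{Introduction}

Two Gram matrices organize much of the theory of wide neural networks. The \emph{Conjugate Kernel (CK)} records the inner products of the learned features. The \emph{Neural Tangent Kernel (NTK)} \cite{jacot} records the inner products of the parameter gradients, and its eigenvalues set the rates at which residuals are fitted. When the width is proportional to the sample size $n$, Fan and Wang \cite{fanwang} found the limit spectra of both matrices at random initialization. For the CK, each layer applies an affine map to the spectrum, followed by the Marcenko-Pastur map.

They also trained networks and saw two changes: isolated eigenvalues split off, and the bulk of the spectrum stretched. They asked for a spectral description of training. The isolated eigenvalues have since been studied in depth. For the bulk, the main theorem on long training points the other way: under gradient descent, the bulk does not move at all \cite{wangengel}. The reason is one of scale. Fitting $n$ labels displaces the weights by $O(\sqrt n)$ in Frobenius norm, and the bulk responds only to displacements of order $n$.

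We show that persistent noise in training produces a displacement of order $n$, on a time scale $n$ times longer than that of fitting, and we compute the resulting spectra.

\subsection{Summary of contributions}

We train a hidden layer of width $N\asymp n$ by SGD with label noise, for $tnN$ steps. Neither the step size nor the noise level tends to zero. The ratio $n/N$ is arbitrary, and the inputs are deterministic and may be linearly dependent.

We first prove that the neurons decouple. To leading order in Frobenius norm, each one follows its own gradient flow, which does not involve the labels. The flows share a deterministic clock $\tau(t)$ (Theorem \ref{thm:weights}). We then solve for the spectra. If the input Gram matrix has limit spectrum $\mu$, then
\[\limspec K^\CK=\rho_\gamma^\MP\boxtimes\phi_{\tau(t)}(\mu)\]
for a scalar function $\phi_\tau$ determined by $\mu$ and the activation (Theorem \ref{thm:CK}). The function $\phi_0$ is the affine map of \cite{fanwang}, and training bends it. The same function determines the NTK spectrum (Theorem \ref{thm:NTK}). For sigmoidal activations we deduce that the bulk elongates, and that order $n$ epochs are necessary and sufficient for it to move (Theorem \ref{thm:elong}).

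The trained layer may sit on top of any fixed number of random layers. We do not treat simultaneous training of several layers, or the Adam optimizer used in the experiments of \cite{fanwang}.

\subsection{Related literature}

Limit spectra at initialization were obtained in \cite{pennington,louart,benignipeche,adlam,fanwang}, and for the NTK with quadratically many samples in \cite{benignipaquette}. After one or finitely many gradient steps, outliers are described in \cite{ba,wangwufan}. A single step of diverging size can also change the bulk \cite{cui,dandi}. The dynamical mean-field calculations of \cite{lauditi} follow outliers leaving a fixed bulk, and find a changed bulk for a linear network with many outputs after one step. The closest result to ours is that of \cite{wangengel}, where the hidden layer of a linear-width two-layer network is trained by noiseless gradient descent. For a sufficiently large width ratio, the CK and NTK bulks are shown to be invariant for all time. We know of no earlier limit theorem for a moving bulk over a diverging number of epochs in this regime.

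Blanc et al.\ \cite{blanc} discovered that label noise drives the parameters along the interpolation manifold so as to decrease the trace of the NTK. This was developed in \cite{damian}, and Li, Wang and Arora \cite{liwangarora} identified the limiting flow using the theory of \cite{katzenberger}. Its long-time behavior for a two-layer network with fixed output weights and linearly independent inputs is studied in \cite{gatmiry}. Our drift is the one these works predict. The limit theorem of \cite{liwangarora}, however, fixes the dimensions and sends the step size to zero. Here the manifold has diverging codimension $n$, and the iterates stay at distance of order $\sqrt n$ from it.

Our recursion for $\phi_\tau$ uses the divergence-free decomposition of orthogonal and vector AMP \cite{maping,rangan}. State evolution for semi-random and deterministic matrices was established by combinatorial methods in \cite{dudeja,wangzhongfan,gorini}. We need the full $n\times n$ covariance matrix of an iterate, in addition to the law of its entries. Such covariances are studied for recurrent networks by cavity methods in \cite{clark}. We give a direct proof using Gaussian interpolation and Stein's method, in the manner of \cite{chatterjee}. Its key lemma is a version, for dependent diagonal matrices, of the asymptotic liberation of \cite{andersonfarrell}.

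\section{Background}

\subsection{Network, training algorithm, and kernel matrices}

Let $X=(\x_1,\ldots,\x_n)\in\R^{d\times n}$ be the inputs, $G=X^\top X$ their Gram matrix, and $\y\in\R^n$ the labels. We index samples by $\al,\beta$ and neurons by $i$. For $W\in\R^{N\times d}$ with rows $\w_i^\top$, the network is
\[f_W(\x)=\frac1{\sqrt N}\sum_{i=1}^N a_i\,\sigma(\w_i^\top\x).\]
The output weights $a_i$ are fixed, and $W$ is trained by
\begin{equation}\label{eq:sgd}
W_{k+1}=W_k-\eta\,\big(f_{W_k}(\x_{\al_k})-y_{\al_k}-\xi_k\big)\,\nabla_Wf_{W_k}(\x_{\al_k}).
\end{equation}
The indices $\al_k$ are uniform on $\{1,\ldots,n\}$ and $\xi_k\sim\N(0,\varsigma^2)$. They are independent of each other and of everything else. An epoch is $n$ steps.

With $\odot$ the entrywise product, define
\[K^\CK=\frac1N\sigma(WX)^\top\sigma(WX),\qquad K(W)=G\odot\frac1N\sigma'(WX)^\top\sigma'(WX),\qquad K^\NTK=K^\CK+K(W).\]
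For $a_i=\pm1$, the matrix $K(W)$ is the tangent kernel of the hidden layer, and $K^\NTK$ is that of both layers.

\subsection{Limit spectra and the Marcenko-Pastur map}

We write $\limspec M=\nu$ if the empirical eigenvalue distribution of $M$ converges weakly to $\nu$, in probability. The Stieltjes transform of $\nu$ is $\int(x-z)^{-1}d\nu(x)$ for $z\in\C^+$. The Marcenko-Pastur map sends a law $\nu$ on $[0,\infty)$ to the law $\rho^\MP_\gamma\boxtimes\nu$ whose Stieltjes transform solves
\begin{equation}\label{eq:MP}
m(z)=\int\frac{d\nu(x)}{x(1-\gamma-\gamma zm(z))-z}.
\end{equation}
This map preserves the mean, and adds $\gamma$ times the squared mean to the variance. We write $\phi(\mu)$ for the law of $\phi(\lambda)$ when $\lambda\sim\mu$. For $n\times n$ matrices, $\|M\|$ is the operator norm and
\[\tr M=\frac1n\Tr M,\qquad |M|_q=\Big(\frac1n\sum_{\al,\beta}|M_{\al\beta}|^q\Big)^{1/q}.\]

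\section{Main results}

\subsection{Assumptions}

\begin{definition}\label{def:regular}
A sequence of matrices $X$ is {\bf regular}, with limit spectrum $\mu$, if for some constants $B,\theta>0$:
\begin{enumerate}[(i)]
\item $\|X\|\le B$ and $\max_\al|G_{\al\al}-1|\to0$.
\item $\|Xv\|\ge\theta\|v\|$ whenever $v$ has at most $\theta n$ nonzero entries.
\item $\big|G^p-(\int\lambda^pd\mu)\Id\big|_4\to0$ for each integer $p\ge1$.
\end{enumerate}
\end{definition}

Then $\limspec G=\mu$, and $\mu$ has mean 1. For $p=1$, condition (iii) follows from the pairwise orthogonality $\max_{\al\ne\beta}|G_{\al\beta}|=o(n^{-1/4})$ assumed in \cite{fanwang}. We impose it on all powers because training multiplies by $G$ repeatedly.

\begin{assumption}\label{assump}
As $n\to\infty$, we have $n/N\to\gamma\in(0,\infty)$, and:
\begin{enumerate}[(a)]
\item $W_0$ has i.i.d.\ $\N(0,1)$ entries, the $a_i$ are i.i.d.\ uniform signs, and $W_0,(a_i),\y$ are independent.
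\item $\sigma\in C^4$ is odd, with bounded derivatives of orders 1 to 4. Moreover $\inf\sigma'>0$, and $\sigma'$ is not constant on any interval.
\item $X$ is deterministic and regular, with limit spectrum $\mu$.
\item $\E\exp(v^\top\y)\le\exp(C\|v\|^2)$ for a constant $C$ and all $v\in\R^n$.
\item $\varsigma\ge0$ and $\eta>0$ are fixed, with $\eta\,(\sup\sigma')^2<2$.
\end{enumerate}
\end{assumption}

Part (b) allows $\arctan x+\eps x$ and $\tanh x+\eps x$ for every $\eps>0$, though not $\eps=0$. Part (d) allows random signs, and the single-neuron labels $y_\al=\sigma_*(v^\top\x_\al)$ with $v\sim\N(0,\Id)$ and $\sigma_*$ odd and Lipschitz.

Call a random $X$ regular in probability if the bounds in Definition \ref{def:regular} hold with probability tending to one and the limits hold in probability. By conditioning and passing to subsequences, our results extend to such $X$ when the other assumptions hold conditionally on $X$.

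\begin{proposition}\label{prop:regular}
The following matrices are regular in probability.
\begin{enumerate}[(a)]
\item $X$ with i.i.d.\ $\N(0,\Sigma)$ columns, where $\Tr\Sigma=1$, $\|\Sigma\|=O(1/n)$, and $\limspec G$ exists.
\item The output $\sigma(W_0X)/\sqrt N$ of a random layer, under Assumption \ref{assump}(a--c), when $\E[\sigma(\xi)^2]=1$ for $\xi\sim\N(0,1)$.
\end{enumerate}
\end{proposition}

\subsection{Evolution of the weights}

Set $\psi=\sigma'\sigma''$, and let $\bar W(\tau)$ solve
\begin{equation}\label{eq:flow}
\frac{d}{d\tau}\bar W=-\psi(\bar WX)X^\top,\qquad\bar W(0)=W_0.
\end{equation}
The rows of $\bar W$ are independent, and each follows the gradient flow of $U(\w)=\frac12\sum_\al\sigma'(\w^\top\x_\al)^2$.

The limit of this flow is described by a scalar recursion that depends only on $(\mu,\sigma)$ and a mesh size $\delta>0$. Let $g\sim\N(0,1)$ and $u_0(\lambda)=\sqrt\lambda\,g$. Given the random functions $u_0,\ldots,u_k$, put $\bar u_j=\int u_j\,d\mu$. Extend $(Z_0,\ldots,Z_{k-1})$ to a centered Gaussian vector $(Z_0,\ldots,Z_k)$, independent of $g$, and define $h_k$, by
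\begin{equation}\label{eq:rec1}
\E[Z_jZ_k]=\E\int(u_j-\bar u_j)(u_k-\bar u_k)\,d\mu,\qquad h_k=\bar u_k+Z_k.
\end{equation}
Thus $h_k$ is an explicit function of $(g,Z_0,\ldots,Z_k)$, and we differentiate it as such. For $F\in\{\psi,\sigma\}$, set
\begin{gather}
\widehat F_k(\lambda)=F(h_k)+\sum_{j=0}^k\E\Big[\frac{\partial F(h_k)}{\partial Z_j}\Big]\big(u_j(\lambda)-h_j\big),\label{eq:rec2}\\
u_{k+1}(\lambda)=u_k(\lambda)-\delta\lambda\,\widehat\psi_k(\lambda),\qquad\phi^\delta_k(\lambda)=\E\big[\widehat\sigma_k(\lambda)^2\big].\label{eq:rec3}
\end{gather}

\begin{proposition}\label{prop:limit}
Suppose Assumption \ref{assump}(b,c) holds. Fix $\tau\ge0$ and let $k=\lfloor\tau/\delta\rfloor$. As $\delta\to0$, the function $\phi_k^\delta$ converges in $L^2(\mu)$ to a bounded function $\phi_\tau\ge0$, and the law of $h_k$ converges in Wasserstein-2 distance to a law $\nu_\tau$. Both errors are $O(\delta)$. The quantities
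\[b_\tau=\int\sigma'\,d\nu_\tau,\qquad\kappa_\tau=\int(\sigma')^2\,d\nu_\tau\]
are Lipschitz in $\tau$ and satisfy $\kappa_\tau>b_\tau^2$.
\end{proposition}

Define the clock $\tau(t)$ by
\begin{equation}\label{eq:clock}
\tau'(t)=\frac{\eta^2\varsigma^2}{2-\eta\,\kappa_{\tau(t)}},\qquad\tau(0)=0.
\end{equation}

\begin{theorem}\label{thm:weights}
Under Assumption \ref{assump}, for every $t_*>0$,
\[\max_{k\le t_*nN}\ \frac1N\Big\|W_k-\bar W\big(\tau(\tfrac k{nN})\big)\Big\|_F\to0\quad\text{in probability.}\]
If $k/(nN)\to t>0$, the training error $n^{-1}\sum_\al(f_{W_k}(\x_\al)-y_\al)^2$ converges in probability to $\eta\varsigma^2\kappa_{\tau(t)}/(2-\eta\kappa_{\tau(t)})$.
\end{theorem}

\subsection{Spectrum of the Conjugate Kernel}

\begin{theorem}\label{thm:CK}
Suppose Assumption \ref{assump} holds and $k/(nN)\to t\ge0$. Then at $W=W_k$,
\[\limspec K^\CK=\rho_\gamma^\MP\boxtimes\phi_{\tau(t)}(\mu).\]
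\end{theorem}

The limit does not depend on the labels, and $(\eta,\varsigma)$ enter only through the clock. At $\tau=0$ we have $h_0\sim\N(0,1)$ and $\phi_0(\lambda)=\E[\sigma(h_0)^2]-b_0^2+b_0^2\lambda$, which is the map of \cite{fanwang}. So the initial law persists for any $o(n)$ epochs, and for $O(n)$ epochs if $\varsigma=0$.

Consider now a network with $L$ hidden layers and aspect ratios $\gamma_1,\ldots,\gamma_L$, with $\E[\sigma(\xi)^2]=1$, in which the last hidden layer is trained. By Proposition \ref{prop:regular}(b), the input to this layer is regular, and its limit spectrum is the law $\mu_{L-1}$ of \cite{fanwang}. Hence the trained CK has limit spectrum $\rho^\MP_{\gamma_L}\boxtimes\phi_{\tau(t)}(\mu_{L-1})$, with the recursion run for $\mu=\mu_{L-1}$.

\subsection{Spectrum of the Neural Tangent Kernel}

\begin{theorem}\label{thm:NTK}
In the setting of Theorem \ref{thm:CK}, put $\tau=\tau(t)$ and $A_\tau(\lambda)=\kappa_\tau-b_\tau^2+b_\tau^2\lambda$. Then $\limspec K(W_k)=A_\tau(\mu)$, and $\limspec K^\NTK$ is the law with Stieltjes transform
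\[m_\NTK(z)=\int\frac{d\mu(\lambda)}{A_\tau(\lambda)+\phi_\tau(\lambda)/s-z},\]
where $s$ is the unique solution in $\C^+$ of
\begin{equation}\label{eq:s}
s=1+\gamma\int\frac{\phi_\tau(\lambda)\,d\mu(\lambda)}{A_\tau(\lambda)+\phi_\tau(\lambda)/s-z}.
\end{equation}
\end{theorem}

\subsection{Elongation of the bulk}

Let $e(\tau)=\int\phi_\tau d\mu=\int\sigma^2d\nu_\tau$. The limit CK spectrum has mean $e(\tau)$ and variance at least $\gamma e(\tau)^2$. Its support therefore has diameter at least $2\sqrt\gamma\,e(\tau)$. The limit NTK spectrum has mean $e(\tau)+\kappa_\tau$.

\begin{theorem}\label{thm:elong}
Suppose Assumption \ref{assump} holds, and $\sigma$ is sigmoidal in the sense that $x\sigma''(x)<0$ for $x\ne0$. Then $\kappa_\tau$ is non-increasing and $e'(0)>0$. Furthermore, for every $R>0$,
\[\lim_{\tau\to\infty}\frac1\tau\,\mathrm{Leb}\{s\in[0,\tau]:e(s)\le R\}=0.\]
\end{theorem}

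When $\varsigma>0$, the speed $\tau'(t)$ is bounded above and below. So the length of the CK bulk tends to infinity along a set of training times $t$ of density one. Here $n\to\infty$ is taken first.

\section{Examples}

\subsection{Orthonormal inputs}

If $\mu=\delta_1$, all $Z_k$ vanish. Then $\nu_\tau$ is the law at time $\tau$ of the solution of $\dot h=-\sigma'(h)\sigma''(h)$ with $h(0)\sim\N(0,1)$. The CK spectrum is a dilated Marcenko-Pastur law, with bulk edges $e(\tau)(1\pm\sqrt\gamma)^2$. For sigmoidal $\sigma$, the value $|h(\tau)|$ increases to infinity, and so does $e(\tau)$. The noise pushes pre-activations away from the steep part of $\sigma$, which lowers the gradients and enlarges the features.

\subsection{The beginning of the evolution}

For general $\mu$, let $m_2=\int\lambda^2d\mu$, $b=b_0$, $c_\psi=\E\psi'$, and $F(x)=\sigma'(x)\big(\psi(x)+c_\psi(m_2-1)x\big)$. Expectations here are at a standard Gaussian argument. We show in Appendix \ref{app:elong} that, in $L^2(\mu)$,
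\begin{equation}\label{eq:first}
\phi_\tau(\lambda)=\phi_0(\lambda)-2\tau\Big(\E[\sigma F]+b(\lambda-1)\big(\E F'+\E[\sigma\psi]-bc_\psi\big)+b^2c_\psi\lambda(\lambda-m_2)\Big)+O(\tau^2).
\end{equation}
For sigmoidal $\sigma$ we have $c_\psi=\E[\xi\psi(\xi)]<0$, so the correction is a strictly convex quadratic. If the support of $\mu$ has at least three points, $\phi_\tau$ thus leaves at once the affine family that describes random weights.

\section{Conclusion}

Under label-noise SGD, the bulk spectra of a linear-width network evolve on a time scale of order $n$ epochs. The Marcenko-Pastur structure found at initialization survives, with a nonlinear spectral map in place of the affine one. This gives an exactly solvable mechanism for the elongation seen in \cite{fanwang}. It remains open to describe the outliers and the test error on this time scale, since both need finer control than Theorem \ref{thm:weights}. Training all layers together, or with adaptive optimizers, is also open.

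{\small
\begin{thebibliography}{99}
\bibitem{adlam} B.~Adlam and J.~Pennington. The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. \emph{ICML}, 2020.
\bibitem{andersonfarrell} G.~Anderson and B.~Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Adv.\ Math.}, 2014.
\bibitem{ba} J.~Ba, M.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. \emph{NeurIPS}, 2022.
\bibitem{benignipaquette} L.~Benigni and E.~Paquette. Eigenvalue distribution of the Neural Tangent Kernel in the quadratic scaling. arXiv:2508.20036.
\bibitem{benignipeche} L.~Benigni and S.~P\'ech\'e. Eigenvalue distribution of some nonlinear models of random matrices. \emph{Electron.\ J.\ Probab.}, 2021.
\bibitem{blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. \emph{COLT}, 2020.
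\bibitem{chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab.\ Theory Related Fields}, 2009.
\bibitem{clark} D.~G.~Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
\bibitem{cui} H.~Cui, L.~Pesce, Y.~Dandi, F.~Krzakala, Y.~M.~Lu, L.~Zdeborov\'a, and B.~Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. \emph{ICML}, 2024.
\bibitem{damian} A.~Damian, T.~Ma, and J.~D.~Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem{dandi} Y.~Dandi, L.~Pesce, H.~Cui, F.~Krzakala, Y.~M.~Lu, and B.~Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. \emph{AISTATS}, 2025.
\bibitem{dudeja} R.~Dudeja, Y.~M.~Lu, and S.~Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann.\ Probab.}, 2023.
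\bibitem{fanwang} Z.~Fan and Z.~Wang. Spectra of the Conjugate Kernel and Neural Tangent Kernel for linear-width neural networks. \emph{NeurIPS}, 2020. arXiv:2005.11879.
\bibitem{gatmiry} K.~Gatmiry, Z.~Li, S.~J.~Reddi, and S.~Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401.
\bibitem{gorini} N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{katzenberger} G.~S.~Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann.\ Probab.}, 1991.
\bibitem{lauditi} C.~Lauditi, C.~Pehlevan, and B.~Bordelon. Spectral dynamics in deep networks: Feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.
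\bibitem{liwangarora} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{louart} C.~Louart, Z.~Liao, and R.~Couillet. A random matrix approach to neural networks. \emph{Ann.\ Appl.\ Probab.}, 2018.
\bibitem{maping} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem{pennington} J.~Pennington and P.~Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{rangan} S.~Rangan, P.~Schniter, and A.~Fletcher. Vector approximate message passing. \emph{IEEE Trans.\ Inform.\ Theory}, 2019.
\bibitem{strohmer} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J.\ Fourier Anal.\ Appl.}, 2009.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wangzhongfan} T.~Wang, X.~Zhong, and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann.\ Appl.\ Probab.}, 2024.
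\bibitem{wangengel} Z.~Wang, A.~Engel, A.~Sarwate, I.~Dumitriu, and T.~Chiang. Spectral evolution and invariance in linear-width neural networks. \emph{NeurIPS}, 2023. arXiv:2211.06506.
\bibitem{wangwufan} Z.~Wang, D.~Wu, and Z.~Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. \emph{COLT}, 2024.
\end{thebibliography}}

\appendix

\section{Overview of proofs and preliminary facts}

Appendix \ref{app:flow} analyzes one neuron of the flow (\ref{eq:flow}), and shows that the covariance of its features is close to a function of $G$. Appendix \ref{app:inv} shows that $K(W)$ is well conditioned for all $W$ in a large ball around the flow. Appendix \ref{app:sgd} uses this to prove Theorem \ref{thm:weights}. There, SGD is expanded to second order over blocks of epochs. The first-order terms telescope, and the second-order terms average to the drift (\ref{eq:flow}). Appendices \ref{app:spectra}--\ref{app:regular} deduce the remaining results.

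Constants $C,c>0$ do not depend on $n$, but may depend on the time horizon. We take $n$ sufficiently large throughout. We write $v[\al]$ for a coordinate of a vector, and $e_\al$ for a standard basis vector. For $n\times n$ matrices and $q\in\{2,4\}$,
\begin{gather*}
\frac1n\sum_\al|M_{\al\al}|\le|M|_q\le\|M\|,\qquad|M|_4^2\le\|M\|\,|M|_2,\qquad|MM'|_2,\ |M'M|_2\le|M|_2\|M'\|,\\
|M\odot M'|_2\le|M|_4|M'|_4,\qquad\|M\odot M'\|\le\|M\|\|M'\|.
\end{gather*}
For matrices of uniformly bounded operator norm, $M\approx M'$ means $\E|M-M'|_2^2\to0$. This relation is preserved by sums and products. By Definition \ref{def:regular}(iii) and polynomial approximation,
\begin{equation}\label{eq:flat}
\Big|p(G)-\Big(\int p\,d\mu\Big)\Id\Big|_4\to0\quad\text{for every continuous $p$ on }[0,B^2].
\end{equation}

Let $\omega,\omega'$ be independent standard Gaussian vectors, and let $\omega^s=s\omega+\sqrt{1-s^2}\,\omega'$. We use Gaussian concentration, the Poincar\'e inequality, its $L^4$ form $\E(F-\E F)^4\le C\,\E\|\nabla F\|^4$, and the covariance identity
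\begin{equation}\label{eq:cov}
\Cov(F(\omega),\tilde F(\omega))=\int_0^1\E\langle\nabla F(\omega),\nabla\tilde F(\omega^s)\rangle\,ds.
\end{equation}
Suppose $z,z'\in\R^n$ are $C$-Lipschitz functions of $\omega$. Their covariance matrices have bounded norm. Cauchy-Schwarz gives $\|\Cov(z-z',z)\|_F^2\le\|\Cov z\|\,\E\|z-z'\|^2$, and hence
\begin{equation}\label{eq:covlip}
|\Cov z-\Cov z'|_2\le C\big(\E\|z-z'\|^2/n\big)^{1/2}.
\end{equation}
A matrix whose $N$ rows are independent copies of $z-\E z$ has norm at most $C\sqrt N$ with probability $1-2e^{-cn}$, since the rows are sub-Gaussian vectors \cite{vershynin}.

\section{Analysis of the flow}\label{app:flow}

The pre-activations of one neuron of (\ref{eq:flow}) have the law of the solution to
\[\dot\h=-G\psi(\h),\qquad\h(0)=G^{1/2}\g,\qquad\g\sim\N(0,\Id_n).\]
Let $\h_{k+1}=\h_k-\delta G\psi(\h_k)$ be its Euler scheme. The function $\psi$ is odd, bounded and Lipschitz. So on bounded time intervals, $\h(\tau)$ and $\h_k$ are odd $C$-Lipschitz functions of $\g$, uniformly in $\delta$, and
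\begin{equation}\label{eq:euler}
\|\dot\h\|\le C\sqrt n,\qquad\|\h_{\lfloor\tau/\delta\rfloor}-\h(\tau)\|\le C\delta\sqrt n.
\end{equation}

\subsection{Alternating products}

A \emph{flat factor} is a matrix $p(G)$ with $p$ continuous and $\int p\,d\mu=0$. A \emph{diagonal factor} is a matrix $D=\diag(d(\omega))$, where $d$ is $C^1$, $\|d\|_\infty$ and the operator norm of the Jacobian $\nabla d$ are uniformly bounded, and $\E d=0$. A \emph{word} is a nonempty product of fixed length in which the two kinds of factor alternate.

\begin{lemma}\label{lem:word}
Let $Y$ be a word.
\begin{enumerate}[(a)]
\item If $Y$ contains a diagonal factor, then $|\E Y|_2\to0$.
\item If $Y$ contains a flat factor, then $\E|Y|_4^4\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We induct on the number of diagonal factors. If there are none, the claim is (\ref{eq:flat}).

For (a), we may remove a leading flat factor. So let $Y=D_0Y'$, where $Y'$ is $\Id$ or begins with a flat factor. For each diagonal factor $D_j$ in $Y'$, write $Y'=L_jD_jR_j$. Applying (\ref{eq:cov}) to $\E Y_{\al\beta}=\Cov(Y'_{\al\beta},d_0[\al])$ gives
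\[\E Y=\sum_j\int_0^1\E\big[(\Gamma_j\odot L_j)R_j\big]\,ds,\qquad\Gamma_j=\nabla d_0(\omega^s)\nabla d_j(\omega)^\top.\]
Thus $|\E Y|_2\le C\sum_j\E|L_j|_4$. Each $L_j$ contains a flat factor and has fewer diagonal factors than $Y$, so this tends to 0.

For (b), a leading diagonal factor may be removed, and the induction hypothesis then applies. Otherwise $Y$ begins with a flat factor, and $|\E Y|_4\to0$ by (a). Writing now $Y=L_jD_jR_j$ for each diagonal factor, we have
\[\|\nabla Y_{\al\beta}\|^2\le C\sum_j\big((L_j\odot L_j)(R_j\odot R_j)\big)_{\al\beta}.\]
The $L^4$ Poincar\'e inequality and $\|R_j\odot R_j\|\le C$ give $\E|Y-\E Y|_4^4\le C\sum_j\E|L_j|_4^4\to0$.
\end{proof}

\subsection{Entries and covariances of the Euler scheme}

Fix $\delta$. Write $V_k=(g,Z_0,\ldots,Z_k)$ and $V_{-1}=g$. Call a function $f$ of $V_k$ \emph{balanced} if it is $C^2$ with bounded first and second derivatives, and $\E[\partial f/\partial Z_j]=0$ for all $j$. Put
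\[\zeta_0=g,\qquad\zeta_{k+1}=\psi(h_k)-\sum_{j\le k}\E\Big[\frac{\partial\psi(h_k)}{\partial Z_j}\Big]Z_j.\]
By induction, $\zeta_{k+1}$ is an odd balanced function of $V_k$. Since $h_j=\bar u_j+Z_j$, equation (\ref{eq:rec2}) reads
\begin{equation}\label{eq:psihat}
\widehat\psi_k=\zeta_{k+1}+\sum_{j\le k}\E\Big[\frac{\partial\psi(h_k)}{\partial Z_j}\Big](u_j-\bar u_j).
\end{equation}
Hence $u_k(\lambda)=\sum_{l\le k}p_{kl}(\lambda)\zeta_l$ for deterministic continuous functions $p_{kl}$. Let $p^\circ_{kl}=p_{kl}-\int p_{kl}d\mu$.

Define vectors in $\R^n$ recursively. Let $\bZ_k=\sum_{l\le k}p_{kl}^\circ(G)\bzeta_l$, and obtain $\bzeta_{k+1}$ by applying the function $\zeta_{k+1}$ to each row of $\bV_k=(\g,\bZ_0,\ldots,\bZ_k)$. Substituting $G$ for $\lambda$ in (\ref{eq:rec3}) and (\ref{eq:psihat}) shows inductively that the Euler iterates are exactly
\[\h_k=\sum_{l\le k}p_{kl}(G)\bzeta_l=\sum_{l\le k}\Big(\int p_{kl}\,d\mu\Big)\bzeta_l+\bZ_k.\]
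In particular, $\h_k$ is the function $h_k$ applied to the rows of $\bV_k$.

\begin{lemma}\label{lem:SE}
For every $k\ge-1$:
\begin{enumerate}[(a)]
\item Let $\varrho\in[0,1]$. Build $\bV_k,\bV_k'$ from jointly Gaussian standard vectors $\g,\g'$ with $\E\g\g'^\top=\varrho\Id$. There is a centered Gaussian pair $(V_k,V_k')$, each having the law in (\ref{eq:rec1}), such that for all continuous $\chi$ of polynomial growth,
\[\frac1n\sum_\al\big|\E\chi(\bV_k[\al],\bV_k'[\al])-\E\chi(V_k,V_k')\big|\to0.\]
\item For balanced $f,\tilde f$, we have $\Cov(f(\bV_k),\tilde f(\bV_k))\approx\Cov(f(V_k),\tilde f(V_k))\Id$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $k=-1$. Assume (a) for $k$ and all $\varrho$. We prove (b) for $k$, and then (a) for $k+1$.

{\bf Jacobians.} For balanced $f$, the Jacobian with respect to $\g$ is
\[\nabla f(\bV_k)=\diag(\partial_gf)+\sum_{l\le j\le k}\diag(\partial_{Z_j}f)\,p^\circ_{jl}(G)\,\nabla\bzeta_l.\]
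Iterating, this is a finite sum of products $QE$, where $Q=D_1P_1\cdots D_qP_q$ and $q\ge0$. The $P_j$ are flat. The matrices $D_j$ and $E$ are diagonal, and their entries are bounded $C^1$ Lipschitz functions of the corresponding rows of $\bV_k$. By (a) and balance, $D_j\approx D_j-\E D_j$, which is a diagonal factor.

We claim that for balanced $f,\tilde f$, the matrix $M_\varrho=\nabla f(\bV_k)\nabla\tilde f(\bV_k')^\top$ satisfies
\begin{equation}\label{eq:reduce}
M_\varrho\approx c_\varrho\Id+\big(\text{a linear combination of words that begin or end with a diagonal factor}\big).
\end{equation}
It suffices to treat $QEQ'^\top$, where $E$ now depends on the rows of both $\bV_k$ and $\bV'_k$. By (a), $E$ is approximately a diagonal factor plus a scalar. The diagonal factor gives a word of the required kind, and the scalar leaves $QQ'^\top$. This has the required form if $Q$ or $Q'$ is empty. Otherwise, its middle product $P_qP'_{q'}$ is a flat factor plus a scalar. The flat factor again gives a word of the required kind. The scalar leaves a product of the original form, with shorter $Q,Q'$ and $E=D_qD'_{q'}$. Induction on $q$ proves (\ref{eq:reduce}).

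{\bf Part (b).} By Lemma \ref{lem:word}(a), $\E M_\varrho\approx c_\varrho\Id$. By (\ref{eq:cov}), the covariance matrix in (b) is $\int_0^1\E M_\varrho\,d\varrho$. Dominated convergence shows that it is approximately scalar. Part (a) identifies the limit of its normalized trace.

{\bf Part (a) for $k+1$.} Let $P,P'$ be flat, and let $Y$ be a word in (\ref{eq:reduce}). In $PYP'$, two flat factors are adjacent at no more than one end. Splitting their product into a flat factor and a scalar expresses $PYP'$ through words that still contain a flat factor. By Lemma \ref{lem:word}(b), the diagonal entries of $PYP'$ tend to 0 in $L^1$, on average over $\al$. By (\ref{eq:flat}), those of $PM_\varrho P'$ therefore tend to a constant in the same sense. Those of $P\nabla\bzeta_l$ tend to 0, because $PQ$ is approximately a word containing a flat factor.

Let $F=(\bV_{k+1}[\al],\bV'_{k+1}[\al])$, viewed as a function of the underlying standard Gaussian vector $\omega$. It is centered, by oddness. Up to a factor $1$ or $\varrho$, each $\langle\nabla F_l(\omega),\nabla F_j(\omega^s)\rangle$ is the $(\al,\al)$ entry of a sum of matrices of the forms
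\[\Id,\qquad P\nabla\bzeta,\qquad(P\nabla\bzeta)^\top,\qquad PM_sP',\qquad PM_{s\varrho}P'.\]
These involve only $\zeta_0,\ldots,\zeta_{k+1}$, which are balanced functions of $V_k$. So each inner product converges to a constant, in the above sense. Applying (\ref{eq:cov}) to $\E[F_je^{\mathrm i\langle x,F\rangle}]$, the characteristic function $\chi_\al$ of $F$ satisfies
\[\nabla\chi_\al(x)=-\chi_\al(x)\,\Sigma x+O(\eps_\al\|x\|),\qquad\frac1n\sum_\al\eps_\al\to0,\]
where $\Sigma$ is the limit of the averaged covariance of $F$. Integration along rays gives $\chi_\al(x)=e^{-x^\top\Sigma x/2}+O(\eps_\al\|x\|^2)$. The vectors $F$ are uniformly sub-Gaussian, so the convergence in (a) follows.

In the limit, the $Z_j$ are uncorrelated with $g$, as the diagonal of $P\nabla\bzeta_l$ vanishes. By (b), $n^{-1}\E\langle\bZ_j,\bZ_{j'}\rangle\to\sum_{l,l'}\E[\zeta_l\zeta_{l'}]\int p^\circ_{jl}p^\circ_{j'l'}d\mu$. This is the covariance (\ref{eq:rec1}).
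\end{proof}

\subsection{Continuous time}

\begin{corollary}\label{cor:flow}
Proposition \ref{prop:limit} holds. Moreover, for each $\tau\ge0$:
\begin{enumerate}[(a)]
\item For bounded Lipschitz $\chi$, $n^{-1}\sum_\al|\E\chi(\h(\tau)[\al])-\int\chi\,d\nu_\tau|\to0$. The law of a uniformly chosen coordinate of $\h(\tau)$ converges to $\nu_\tau$ in Wasserstein-2 distance.
\item $\Cov(\sigma'(\h(\tau)))\approx(\kappa_\tau-b_\tau^2)\Id$.
\item The matrix $\Phi=\Cov(\sigma(\h(\tau)))$ satisfies $\limsup_n|\Phi-\phi^\delta_{\lfloor\tau/\delta\rfloor}(G)|_2\le C\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\beta_j=\E[\partial\sigma(h_k)/\partial Z_j]$. The function $f=\sigma(h_k)-\sum_j\beta_jZ_j$ is odd and balanced, and
\[\sigma(\h_k)=f(\bV_k)+\sum_{j,l}\beta_jp_{jl}^\circ(G)\bzeta_l,\qquad\widehat\sigma_k(\lambda)=f(V_k)+\sum_{j,l}\beta_jp^\circ_{jl}(\lambda)\zeta_l.\]
So Lemma \ref{lem:SE}(b) gives $\Cov(\sigma(\h_k))\approx\phi_k^\delta(G)$. The function $\sigma'(h_k)$ is even in $V_k$ and hence balanced, so $\Cov(\sigma'(\h_k))\approx\Var(\sigma'(h_k))\Id$.

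Now (\ref{eq:covlip}) and (\ref{eq:euler}) give (c). Comparing two meshes $\delta,\delta'$ through (c) shows that the corresponding functions are within $C(\delta+\delta')$ in $L^2(\mu)$. They are bounded $\mu$-a.e., uniformly in $\delta$, because $\|\Cov(\sigma(\h_k))\|\le C$. In the same way, Lemma \ref{lem:SE}(a) and (\ref{eq:euler}) show that the laws of $h_k$ are Cauchy at rate $\delta$, and give (a) and (b). Lipschitz continuity in $\tau$ follows from $\|\dot\h\|\le C\sqrt n$.

It remains to show $\kappa_\tau>b_\tau^2$. By (a), $\nu_\tau$ is a weak limit of laws of single coordinates $\h(\tau)[\al_n]$. These satisfy a Poincar\'e inequality with a common constant. So does $\nu_\tau$, and its support is therefore an interval. This interval is symmetric. It is not $\{0\}$, because $\|\h(\tau)\|\ge e^{-C\tau}\|\h(0)\|$. By Assumption \ref{assump}(b), $\sigma'$ is not constant on it.
\end{proof}

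\section{Invertibility of the tangent kernel near the flow}\label{app:inv}

For $W\in\R^{N\times d}$, let $S=\sigma'(WX)$ have rows $S_i^\top$. Define $J=J(W):\R^n\to\R^{N\times d}$ by
\[Jv=\sum_\al v_\al\nabla_Wf_W(\x_\al)=N^{-1/2}\diag(a)\,S\diag(v)X^\top.\]
With the Frobenius inner product, $\|J\|\le C$ and $J^*J=K(W)$.

\begin{lemma}\label{lem:inv}
For each $\tau_*$ there are $c_*,\delta_*>0$ such that, with probability tending to one, $K(W)\succeq c_*\Id$ for all $\tau\le\tau_*$ and all $W$ with $\|W-\bar W(\tau)\|_F\le\delta_*N$.
\end{lemma}

\begin{proof}
The map $\tau\mapsto\bar W(\tau)/N$ is Lipschitz. So it suffices to treat one $\tau$, with constants uniform in $\tau\le\tau_*$. Let $\bar S,\bar J$ correspond to $\bar W(\tau)$, and define $J^c$ by replacing $\bar S$ with $\bar S-\E\bar S$. For every $v$, the matrix $\bar Jv-J^cv$ has rank at most one, and
\[\|(J-\bar J)v\|_F\le C\delta_*\sqrt n\,\|v\|_\infty.\]

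The matrix $(J^c)^*J^c$ is an average of $N$ i.i.d.\ bounded matrices, with mean $G\odot\Cov(\sigma'(\h(\tau)))$. By the matrix Bernstein inequality \cite{vershynin}, it is within $o(1)$ of its mean in operator norm, with probability tending to one. Also $|v^\top(G\odot M)v|\le n\|v\|_\infty^2|G|_2|M|_2$ for any $M$. Using Corollary \ref{cor:flow}(b) and $\|\bar S-\E\bar S\|\le C\sqrt N$, we get, with probability tending to one and for all $v$,
\begin{equation}\label{eq:Jc}
\|J^cv\|_F^2\ge c\|v\|^2-o(n)\|v\|_\infty^2,\qquad\|J^cv\|_{\mathrm{op}}\le C\|v\|_\infty.
\end{equation}

Let $v$ be a unit vector, with coordinates ranked by decreasing magnitude. Fix an integer $q$, and put $n_j=\lfloor\theta nq^{-j}\rfloor$. For some $j\in\{1,\ldots,q\}$, the part $v''$ of $v$ with ranks in $(n_j,n_{j-1}]$ has $\|v''\|^2\le1/q$. Write $v=v'+v''+v'''$, where $v'$ contains the top $n_j$ coordinates. Then $\|v'''\|_\infty^2\le1/n_{j-1}$, and
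\[Jv=\big[Jv'+(\bar J-J^c)v'''\big]+J^cv'''+(J-\bar J)v'''+Jv''.\]
The bracket has rank at most $n_j+1$. By the Eckart-Young theorem and (\ref{eq:Jc}), adding it to $J^cv'''$ lowers the squared Frobenius norm by at most $C(n_j+1)/n_{j-1}\le C'/q$. Hence
\[\|Jv\|_F\ge c\|v'''\|-Cq^{-1/2}-C_q\delta_*-o(1).\]
On the other hand, $\|Jv'\|_F^2=N^{-1}\sum_i\|X(S_i\odot v')\|^2\ge\theta^2(\inf\sigma')^2\|v'\|^2$. So
\[\|Jv\|_F\ge c\|v'\|-C\|v'''\|-Cq^{-1/2}.\]
Here $c,C$ do not depend on $q$, and $\|v'\|+\|v'''\|\ge1-q^{-1/2}$. Choosing $q$ large and then $\delta_*$ small, the two displays bound $\|Jv\|_F$ below by a positive constant.
\end{proof}

\section{Averaging for SGD}\label{app:sgd}

\subsection{Blocks and the linearized process}

Let $r_k\in\R^n$ be the residual $f_{W_k}(X)-\y$, and let $\h_i(k)^\top$ be the $i^\text{th}$ row of $W_kX$. Put $s_k=-\eta(r_k[\al_k]-\xi_k)$, so that $W_{k+1}=W_k+s_kJ(W_k)e_{\al_k}$. Let $\F_k$ be generated by $W_0,(a_i),\y$ and $(\al_j,\xi_j)_{j<k}$. Set
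\[\Lambda=\log n,\qquad T=\lceil n^{1/100}\rceil,\qquad k_m=mTn.\]
Block $m$ is the interval $[k_m,k_{m+1}]$. Take $c_*$ from Lemma \ref{lem:inv} with $\tau_*=\tau(t_*+1)$. Let $m_*$ be the first $m$ for which $K(W_{k_m})\succeq c_*\Id$ fails. Block $m$ is \emph{active} if $m<m_*$ and $k_m\le t_*nN$.

We linearize block $m$ at the \emph{anchor} $k^\circ=k_{\max(m-1,0)}$. Anchoring one block early lets the linearized process forget its initial condition before the block begins. While $m$ is fixed, the symbols $J,K,S_i,\h_i^\circ,r^\circ,W^\circ$ denote values at time $k^\circ$, and we work on the $\F_{k^\circ}$-measurable event $K\succeq c_*\Id$.

Define $\hat r_{k^\circ}=r^\circ$ and, for $k\ge k^\circ$,
\begin{gather*}
\hat s_k=-\eta(\hat r_k[\al_k]-\xi_k),\qquad\hat r_{k+1}=\hat r_k+\hat s_kKe_{\al_k},\\
v_k=\sum_{k^\circ\le j<k}s_je_{\al_j},\qquad\hat v_k=\sum_{k^\circ\le j<k}\hat s_je_{\al_j}=K^{-1}(\hat r_k-r^\circ).
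\end{gather*}
This is a noisy randomized Kaczmarz iteration \cite{strohmer}. Put $\Pi_j=\Id-\eta Ke_{\al_j}e_{\al_j}^\top$, $\Pi_{j,k}=\Pi_{k-1}\cdots\Pi_j$, and $z_{j,k}=\Pi_{j+1,k}Ke_{\al_j}$. Then
\[\hat r_k=\Pi_{k^\circ,k}r^\circ+\tilde r_k,\qquad\tilde r_k=\eta\sum_{k^\circ\le j<k}\xi_jz_{j,k}.\]
Assumption \ref{assump}(e) gives $2-\eta K_{\al\al}\ge c$ for all $\al$. Applying $\Pi_j$ to a vector $x$ lowers $x^\top K^{-1}x$ by $\eta(2-\eta K_{\al_j\al_j})x[\al_j]^2$. Hence
\begin{equation}\label{eq:Pi}
\|\Pi_{j,k}\|\le C,\qquad\E\big[\|\Pi_{j,k}x\|^2\mid\F_j\big]\le Ce^{-c(k-j)/n}\|x\|^2\quad\text{for $\F_j$-measurable }x.
\end{equation}
Similarly, $\Pi_jK\Pi_j^\top=K-\eta(2-\eta K_{\al_j\al_j})Ke_{\al_j}e_{\al_j}^\top K$, which telescopes to
\begin{equation}\label{eq:FDT}
K=\Pi_{k^\circ,k}K\Pi_{k^\circ,k}^\top+\sum_{k^\circ\le j<k}\eta(2-\eta K_{\al_j\al_j})z_{j,k}z_{j,k}^\top.
\end{equation}
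Given $\F_{k^\circ}$ and all the indices, $\tilde r_k$ is thus centered Gaussian with covariance $\Sigma_k=\eta^2\varsigma^2\sum_jz_{j,k}z_{j,k}^\top\preceq C\Id$.

Let $M_i=G\diag(S_i)K^{-1}$ and $\mathcal M=\{\Id,K^{-1},M_1,\ldots,M_N\}$. These matrices have bounded norm. There is an event $\Omega$, of probability tending to one, on which the following hold for all active blocks.
\begin{enumerate}[(E1)]
\item $|\xi_k|\le\Lambda$ and $\|M\hat r_k\|_\infty\le\Lambda+n^{-5}\|r^\circ\|\mathbf 1\{m\ge1\}$, for all $k$ in block $m$ and $M\in\mathcal M$.
\item For each of the polynomially many $(\F_j)$-adapted sequences $x_j\in\R^n$ used below, for $p\in\{2,6\}$, and for all $k\le k_{m+1}$,
\[\sum_{k^\circ\le j<k}|x_j[\al_j]|^p\le5T\max_{k^\circ\le j<k}\|x_j\|_p^p.\]
\end{enumerate}

For $m\ge1$, (E1) follows from the Gaussian tails of $\tilde r_k$, and from (\ref{eq:Pi}) with Markov's inequality. For $m=0$, the matrices $M$ and $\Pi_{0,k}$ depend only on $W_0$ and the indices. Condition on these, on the event $\|\sigma(W_0X)\|\le C\sqrt N$. Then $r_0=N^{-1/2}\sigma(W_0X)^\top a-\y$ is a sub-Gaussian vector, and (E1) follows again.

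For (E2), the variables $|x_j[\al_j]|^p/\|x_j\|_p^p$ lie in $[0,1]$ and have conditional mean at most $1/n$, with $0/0=0$. The exponential of their sum over at most $2Tn$ steps has mean at most $(1+2/n)^{2Tn}\le e^{4T}$. So the sum exceeds $5T$ with probability at most $e^{-T}$.

Taking $x_j=e_\al$ in (E2) shows that each index is drawn at most $5T$ times between $k^\circ$ and $k_{m+1}$. Consequently, for any scalars $t_j$,
\begin{equation}\label{eq:mult}
\Big\|\sum_jt_je_{\al_j}\Big\|^2\le5T\sum_jt_j^2.
\end{equation}

\subsection{Expansion over one block}

Let $\Delta_{ij}=\h_i(j)[\al_j]-\h_i^\circ[\al_j]$, and let
\[q_{i,k}=\sum_{k^\circ\le j<k}s_j\Big(\sigma'\big(\h_i^\circ[\al_j]+\Delta_{ij}\big)-\sigma'\big(\h_i^\circ[\al_j]\big)\Big)e_{\al_j}.\]
Let $D_k\in\R^{N\times d}$ have rows $N^{-1/2}a_i(Xq_{i,k})^\top$. Summing (\ref{eq:sgd}) gives the exact identities
\begin{equation}\label{eq:exact}
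W_k-W^\circ=Jv_k+D_k,\qquad\sqrt N\,a_i\big(\h_i(k)-\h_i^\circ\big)=G(S_i\odot v_k+q_{i,k}).
\end{equation}

\begin{lemma}\label{lem:block}
On $\Omega$, for each active block $m$, each $k$ in this block, each $i$, and each $M\in\mathcal M$,
\begin{equation}\label{eq:boot}
\|Mr_k\|_6\le2\Lambda n^{1/6},\qquad\sqrt N\,\|\h_i(k)-\h_i(k_m)\|_6\le3\Lambda n^{1/6}.
\end{equation}
Also $\|W_k-W_{k_m}\|_F\le C\Lambda\sqrt n$. For $m\ge1$, with an error measured in Frobenius norm,
\begin{equation}\label{eq:increment}
W_{k_{m+1}}-W_{k_m}=JK^{-1}(r_{k_{m+1}}-r_{k_m})+(\Id-JK^{-1}J^*)\widehat D_m+O(\Lambda^2).
\end{equation}
Here $\widehat D_m$ has rows $N^{-1}\big(X(\sigma''(\h_i^\circ)\odot A_i)\big)^\top$, where
\[A_i=\sum_{k_m\le j<k_{m+1}}\hat s_j\,\widehat\Delta_{ij}\,e_{\al_j},\qquad\widehat\Delta_{ij}=\big(G(S_i\odot\hat v_j)\big)[\al_j].\]
\end{lemma}

\begin{proof}
We prove (\ref{eq:boot}) by induction on $m$, and on $k$ within a block. The induction hypothesis gives $\|r_j\|_6\le2\Lambda n^{1/6}$ and $\sqrt N\|\h_i(j)-\h_i^\circ\|_6\le6\Lambda n^{1/6}$ for $k^\circ\le j<k$. In particular, the last term in (E1) is $o(1)$. By (E1) and (E2), summing over these $j$,
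\begin{equation}\label{eq:six}
\sum_js_j^6+\sum_j(\sqrt N\Delta_{ij})^6\le CTn\Lambda^6.
\end{equation}
H\"older's inequality gives $\sum_js_j^2\Delta_{ij}^2\le CT\Lambda^4$. By (\ref{eq:mult}), we obtain $\|q_{i,j}\|\le CT\Lambda^2$ and $\|D_j\|_F\le CT\Lambda^2$ for all $j\le k$.

Put $R_j=r_j-r^\circ-Kv_j$. For $j<k$, Taylor expansion of the network, (\ref{eq:exact}), and $\|\cdot\|_4\le n^{1/12}\|\cdot\|_6$ give
\begin{equation}\label{eq:R}
\|R_j-J^*D_j\|\le\frac C{\sqrt N}\sum_i\|\h_i(j)-\h_i^\circ\|_4^2\le C\Lambda^2,\qquad\text{so}\qquad\|R_j\|\le CT\Lambda^2.
\end{equation}

Next let $x_j=v_j-\hat v_j$. Then $r_j-\hat r_j=Kx_j+R_j$, and so $s_j-\hat s_j=-\eta(Kx_j+R_j)[\al_j]$. Therefore
\begin{align*}
x_{j+1}^\top Kx_{j+1}-x_j^\top Kx_j&=-(2/\eta-K_{\al_j\al_j})(s_j-\hat s_j)^2-2(s_j-\hat s_j)R_j[\al_j]\\
&\le-c(s_j-\hat s_j)^2+CR_j[\al_j]^2.
\end{align*}
Summing and applying (E2) to $R_j$ yields
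\begin{equation}\label{eq:energy}
\max_{j\le k}\|v_j-\hat v_j\|^2+\sum_{j<k}(s_j-\hat s_j)^2\le CT^3\Lambda^4.
\end{equation}

By (\ref{eq:exact}), the vector $\sqrt Na_i(\h_i(k)-\h_i(k_m))$ equals $M_i(\hat r_k-\hat r_{k_m})$, up to an error of Euclidean norm $CT^{3/2}\Lambda^2=o(n^{1/6})$. With (E1), this proves the second bound of (\ref{eq:boot}) at time $k$. Then (\ref{eq:R}) holds for $j=k$ as well, and so
\begin{equation}\label{eq:rhat}
\|r_k-\hat r_k\|\le CT^{3/2}\Lambda^2.
\end{equation}
With (E1), this proves the first bound and closes the induction. The bound on $W_k-W_{k_m}$ follows from (\ref{eq:exact}), (\ref{eq:energy}) and (E1).

Now let $m\ge1$ and $D=D_{k_{m+1}}-D_{k_m}$. By (\ref{eq:R}),
\[K(v_{k_{m+1}}-v_{k_m})=r_{k_{m+1}}-r_{k_m}-J^*D+O(\Lambda^2).\]
Substituting in (\ref{eq:exact}) gives (\ref{eq:increment}) with $D$ in place of $\widehat D_m$.

It remains to compare $D$ and $\widehat D_m$. The number $\sqrt Na_i\Delta_{ij}-\widehat\Delta_{ij}$ is coordinate $\al_j$ of the adapted vector $G(S_i\odot x_j+q_{i,j})$. By (E2), the squares of these numbers sum to at most $CT^4\Lambda^4$. Within the block, $|\hat s_j|\le C\Lambda$ by (E1), and $\sqrt N|\Delta_{ij}|\le C\Lambda(Tn)^{1/6}$ by (\ref{eq:six}). Together with (\ref{eq:energy}) and (\ref{eq:six}), these bounds give
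\[\sum_j\big(s_j\Delta_{ij}-N^{-1/2}a_i\hat s_j\widehat\Delta_{ij}\big)^2+\sum_js_j^2\Delta_{ij}^4\le\frac{CT^4\Lambda^6(Tn)^{1/3}}N=o(1/T).\]
Taylor expansion of $\sigma'$ and (\ref{eq:mult}) now show that $q_{i,k_{m+1}}-q_{i,k_m}$ is within $o(1)$ of $N^{-1/2}a_i\,\sigma''(\h_i^\circ)\odot A_i$, uniformly in $i$. Hence $\|D-\widehat D_m\|_F=o(1)$.
\end{proof}

\subsection{The average of the second-order term}

\begin{lemma}\label{lem:drift}
Let $m\ge1$ and $\kappa\in[0,(\sup\sigma')^2]$. Put
\[\Theta=\frac{\eta\varsigma^2}{2-\eta\kappa},\qquad\vartheta^2=\frac1n\sum_\al(K_{\al\al}-\kappa)^2.\]
On the event where $K\succeq c_*\Id$ and $\|r^\circ\|\le2\Lambda\sqrt n$, we have, with a deterministic $o(1)$ uniform in $m$,
\[\E\Big[\Big\|\widehat D_m+\frac{\eta\Theta T}N\psi(W^\circ X)X^\top\Big\|_F\ \Big|\ \F_{k^\circ}\Big]\le CT\big(\vartheta+o(1)\big).\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\F_{k^\circ}$, and $j,j'$ range over block $m$. It suffices to show
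\begin{equation}\label{eq:Ai}
\E\|A_i+\eta\Theta TS_i\|^2\le CnT^2\big(\vartheta^2+o(1)\big).
\end{equation}
By (\ref{eq:Pi}), every fixed moment of $\|\hat r_j-\tilde r_j\|$ is smaller than any power of $1/n$. In particular, bounded linear functionals of $\hat r_j$ have bounded moments. Since $G(S_i\odot\hat v_j)=M_i(\hat r_j-r^\circ)$,
\[A_i=\sum_j\hat s_j\,(M_i\hat r_j)[\al_j]\,e_{\al_j}-(M_ir^\circ)\odot K^{-1}(\hat r_{k_{m+1}}-\hat r_{k_m}).\]
The last term has second moment at most $Cn\Lambda^2$. The sum differs from its compensator by a martingale with second moment at most $CTn$. Both bounds are $o(nT^2)$. Up to a negligible error, the compensator has coordinates
\[I_\al=-\frac\eta n\sum_j\tilde r_j[\al]\,(M_i\tilde r_j)[\al].\]

Given the indices, $(\tilde r_j)$ is a Gaussian process with $\Cov(\tilde r_{j'},\tilde r_j)=\Pi_{j,j'}\Sigma_j$ for $j\le j'$. By Wick's formula, the conditional variance of $I_\al$ is at most
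\[\frac C{n^2}\sum_{j\le j'}\Big(\|\Pi_{j,j'}\Sigma_je_\al\|^2+\|\Pi_{j,j'}\Sigma_jM_i^\top e_\al\|^2\Big).\]
The matrix $\Sigma_j$ is $\F_j$-measurable, so by (\ref{eq:Pi}) this has expectation at most $CT$. The sum over $\al$ is again $o(nT^2)$.

The conditional mean of $I_\al$ is $-(\eta/n)\sum_j(M_i\Sigma_j)_{\al\al}$. By (\ref{eq:FDT}) and the definition of $\Theta$,
\[\Sigma_j-\Theta K=\eta^2\Theta\sum_{k^\circ\le l<j}(K_{\al_l\al_l}-\kappa)z_{l,j}z_{l,j}^\top-\Theta\,\Pi_{k^\circ,j}K\Pi_{k^\circ,j}^\top.\]
Also by (\ref{eq:FDT}), the matrix with columns $z_{l,j}$ has bounded operator norm. So (\ref{eq:Pi}) gives
\begin{equation}\label{eq:Sigma}
\E\|\Sigma_j-\Theta K\|_F^2\le C\sum_l\E\big[(K_{\al_l\al_l}-\kappa)^2\|z_{l,j}\|^2\big]+o(1)\le Cn\vartheta^2+o(1).
\end{equation}
Finally, $(M_iK)_{\al\al}=G_{\al\al}S_i[\al]$ and $G_{\al\al}\to1$ uniformly. This proves (\ref{eq:Ai}).
\end{proof}

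\subsection{Proof of Theorem \ref{thm:weights}}

{\bf The first-order terms.} On $\Omega$, sum the first term of (\ref{eq:increment}) by parts over consecutive active blocks. The boundary terms are $O(\Lambda\sqrt n)$. Each interior term has the form $(JK^{-1}-J'K'^{-1})r_{k_m}$, where $J,K$ are taken at time $k_{m-1}$ and $J',K'$ at time $k_{m-2}$. With $x=K^{-1}r_{k_m}$, it equals
\[(J-J')x-J'K'^{-1}\big(J'^*(J-J')x+(J-J')^*Jx\big).\]
Apply (\ref{eq:boot}) to blocks $m$ and $m-2$. It shows that $\|x\|_4$, $\|G(S_i\odot x)\|_4$ and $\sqrt N\|S_i-S_i'\|_4$ are all at most $C\Lambda n^{1/4}$. Hence
\begin{align*}
\|(J-J')x\|_F&\le C\max_i\|(S_i-S_i')\odot x\|\le C\Lambda^2,\\
\|(J-J')^*Jx\|&=\Big\|\frac1N\sum_i(S_i-S_i')\odot G(S_i\odot x)\Big\|\le C\Lambda^2.
\end{align*}
There are $O(N/T)$ blocks. So the first-order terms, the errors in (\ref{eq:increment}), and block 0 contribute in total $O(\Lambda\sqrt n+N\Lambda^2/T)=o(N)$.

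{\bf Comparison with the flow.} Let $\tau_m=\tau(mT/N)$, $\bar W_m=\bar W(\tau_m)$, and
\[\eps_m=\min\Big(1,\ \max_{l\le\min(m,m_*)}\frac1N\|W_{k_l}-\bar W_l\|_F\Big).\]
In block $m$, use Lemma \ref{lem:drift} with $\kappa=\kappa_{\tau_{m-1}}$. Then $\eta\Theta=\tau'((m-1)T/N)$ by (\ref{eq:clock}), and so
\[\bar W_{m+1}-\bar W_m=-\frac{\eta\Theta T}N\psi(\bar W_{m-1}X)X^\top+O(T^2/N).\]
We need three estimates, valid when $m-1<m_*$. Each left side is bounded by a constant, so the truncation in $\eps_{m-1}$ is harmless.

First, $N^{-1}\|\psi(W^\circ X)X^\top-\psi(\bar W_{m-1}X)X^\top\|_F\le C\eps_{m-1}$.

Second, $\vartheta\le C\eps_{m-1}+\bar\vartheta$, where $\bar\vartheta$ is the same quantity evaluated at $\bar W_{m-1}$. Independence of the rows of $\bar W$ and Corollary \ref{cor:flow}(a) give $\E\bar\vartheta\to0$. The convergence is uniform in $m$, by Lipschitz continuity in $\tau$.

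Third, we bound the part of the drift that is removed by the projection in (\ref{eq:increment}). It is controlled by
\[\frac1NJ^*\big(\psi(W^\circ X)X^\top\big)=N^{-3/2}\sum_ia_i\,\sigma'(\h_i^\circ)\odot G\psi(\h_i^\circ).\]
Let $\bar\h_i^\top$ be the rows of $\bar W_{m-1}X$. They are independent of the signs $a_i$. So with $\bar\h_i$ in place of $\h_i^\circ$, the right side has expected norm $O(N^{-1/2})$. The coordinates of $G\psi(\bar\h_i)$ are centered and uniformly sub-Gaussian. Splitting them at a fixed level $H\ge1$ gives
\[\frac1N\big\|J^*\big(\psi(W^\circ X)X^\top\big)\big\|\le CH\eps_{m-1}+\bar\eps,\qquad\E\bar\eps\le Ce^{-cH^2}+o(1).\]

Now sum (\ref{eq:increment}) over the active blocks, subtract the increments of $\bar W$, and take expectations. On $\Omega$, every active block satisfies the conditions of Lemma \ref{lem:drift}, by (\ref{eq:boot}). The complement of $\Omega$ contributes $o(1)$, since $\eps_m\le1$. We obtain
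\[\E\eps_m\le o(1)+Ce^{-cH^2}+\frac{CHT}N\sum_{l<m}\E\eps_l\qquad\text{for }m\le\bar m=\lfloor t_*N/T\rfloor+1.\]
Gronwall's inequality gives $\limsup_n\E\eps_{\bar m}\le Ce^{CH-cH^2}$. Letting $H\to\infty$ shows $\E\eps_{\bar m}\to0$.

On the event of Lemma \ref{lem:inv}, $m_*\le\bar m$ would force $\eps_{\bar m}\ge\min(1,\delta_*)$. So $m_*>\bar m$ with probability tending to one. Lemma \ref{lem:block} controls the times within each block, and the first claim of the theorem follows.

{\bf Training error.} If $k/(nN)\to t>0$, then $k$ lies in a block $m\ge1$. By (\ref{eq:rhat}), $\|r_k-\tilde r_k\|=o(\sqrt n)$ in probability. Given $\F_{k^\circ}$ and the indices, $\|\tilde r_k\|^2/n$ has mean $\tr\Sigma_k$ and variance $O(1/n)$. Since $\vartheta\to0$ in probability, (\ref{eq:Sigma}) gives $\tr\Sigma_k-\Theta\kappa\to0$ in probability. This is the second claim. \qed

\section{Analysis of the kernel spectra}\label{app:spectra}

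The next lemma follows the leave-one-out argument of \cite{louart,fanwang}. We include its proof because our rows are not of the form $\sigma(X^\top\w)$ with $\w$ Gaussian.

\begin{lemma}\label{lem:resolvent}
Fix $\tau\ge0$, $z\in\C^+$, and a real continuous function $A$. Let $\bar K^\CK$ be the CK at $\bar W(\tau)$, and let $R=(A(G)+\bar K^\CK-z\Id)^{-1}$. Equation (\ref{eq:s}), with $A$ in place of $A_\tau$, has a unique solution $s\in\C^+$. Moreover,
\[\E R\approx(A(G)+\Phi/s-z\Id)^{-1},\qquad\tr R\to\int\frac{d\mu}{A+\phi_\tau/s-z}\quad\text{in probability.}\]
\end{lemma}

\begin{proof}
Write $\bar K^\CK=N^{-1}\sum_ix_ix_i^\top$, where the $x_i$ are i.i.d.\ copies of $\sigma(\h(\tau))$. They are centered, with covariance $\Phi$. Let $R^{(i)}$ be the resolvent with $x_i$ removed, and let $M$ be deterministic with bounded norm. Since $R-R^{(i)}$ has rank one and bounded norm, $\tr(R-R^{(i)})M=O(1/n)$. The Efron-Stein inequality then gives $\Var(\tr RM)=O(1/n)$.

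Put $s_n=1+(n/N)\E\tr R\Phi$. This is bounded. Also $\operatorname{Im}s_n\ge c$, because $\operatorname{Im}\tr R\Phi=\operatorname{Im}z\cdot\tr R\Phi R^*$, $\tr\Phi\ge c$, and $\|\bar K^\CK\|\le C$ with high probability. The Sherman-Morrison formula gives
\[\tr M=\tr R(A(G)-z\Id)M+\frac1N\sum_i\frac{x_i^\top MR^{(i)}x_i/n}{1+x_i^\top R^{(i)}x_i/N}.\]
By the Poincar\'e inequality, both normalized quadratic forms have variance $O(1/n)$ given $R^{(i)}$. Each fraction equals $x_i^\top MRx_i/n$ and is uniformly integrable. Hence
\[\tr M=\E\tr R(A(G)+\Phi/s_n-z\Id)M+o(1).\]
The matrix $R_n=(A(G)+\Phi/s_n-z\Id)^{-1}$ has norm at most $1/\operatorname{Im}z$. Taking $M=R_n(\E R-R_n)^*$ shows that $\E R\approx R_n$.

Along a subsequence on which $s_n\to s\in\C^+$, apply Corollary \ref{cor:flow}(c) and then let $\delta\to0$. This shows that $s$ solves (\ref{eq:s}), and that $\E\tr R$ has the stated limit.

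It remains to prove uniqueness. For a solution $s$, let $F_s=\phi_\tau/\big(s(A+\phi_\tau/s-z)\big)$. The imaginary part of (\ref{eq:s}) gives $\gamma\int|F_s|^2d\mu<1$. Two solutions satisfy $s-s'=(s-s')\,\gamma\int F_sF_{s'}d\mu$, so they coincide by Cauchy-Schwarz.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:CK} and \ref{thm:NTK}]
Let $\bar W=\bar W(\tau(t))$. By Theorem \ref{thm:weights}, $\|W_k-\bar W\|_F=o(N)$ in probability. So the feature matrices $\sigma(WX)/\sqrt N$ at $W_k$ and $\bar W$ differ by $o(\sqrt n)$ in Hilbert-Schmidt norm, as do the maps $J(W)$. All of these have Hilbert-Schmidt norm $O(\sqrt n)$. The corresponding kernels therefore differ by $o(n)$ in nuclear norm, and we may replace $W_k$ by $\bar W$.

Independence of the rows gives $\E\|K(\bar W)-\E K(\bar W)\|_F^2\le C\|G\|_F^2/N=O(1)$. With $D=\diag(\E\sigma'(\h(\tau)))$, Corollary \ref{cor:flow}(a,b) gives
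\[\E K(\bar W)=DGD+G\odot\Cov(\sigma'(\h(\tau)))\approx A_\tau(G).\]
Thus $K(\bar W)\approx A_\tau(G)$, and Theorem \ref{thm:NTK} follows from Lemma \ref{lem:resolvent} with $A=A_\tau$.

For $A=0$, denote the limit of $\tr R$ by $m(z)$. Then (\ref{eq:s}) reads $1/s=1-\gamma-\gamma zm(z)$. This yields (\ref{eq:MP}) with $\nu=\phi_\tau(\mu)$, and proves Theorem \ref{thm:CK}.
\end{proof}

\section{Proof of elongation}\label{app:elong}

{\bf The expansion (\ref{eq:first}).} One Euler step with $\delta=\tau$ has error $O(\tau^2\sqrt n)$. By (\ref{eq:covlip}), $\phi_\tau=\phi_1^\tau+O(\tau^2)$ in $L^2(\mu)$. Write $h=h_0$, $\sigma_\perp=\sigma(h)-bh$ and $\psi_\perp=\psi(h)-c_\psi h$. The recursion gives
\[u_1=\sqrt\lambda\,g-\tau\lambda\big(\psi_\perp+c_\psi\sqrt\lambda\,g\big),\qquad h_1=h-\tau P,\qquad P=\psi_\perp+c_\psi m_2h+Y.\]
Here $(g,h,Y)$ is centered Gaussian, and $Y$ is independent of $h$. Also $\partial h_1/\partial Z_1=1$ and $\partial h_1/\partial Z_0=-\tau(\psi'(h)-c_\psi)$. Hence $\widehat\sigma_1$ equals $\sigma_\perp+b\sqrt\lambda\,g$ at $\tau=0$, and its derivative there is
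\[(b-\sigma'(h))P-b\lambda\big(\psi_\perp+c_\psi\sqrt\lambda\,g\big)-(\E F'-bc_\psi m_2)\big(\sqrt\lambda\,g-h\big).\]
By Gaussian integration by parts, the inner products of this derivative with $\sigma_\perp$ and with $g$ are, respectively,
\[-\E[\sigma F]+b\,\E F'-b(\lambda-1)\big(\E[\sigma\psi]-bc_\psi\big)\qquad\text{and}\qquad-\sqrt\lambda\,\big(\E F'+bc_\psi(\lambda-m_2)\big).\]
Combining them gives (\ref{eq:first}).

\begin{proof}[Proof of Theorem \ref{thm:elong}]
We have $x\psi(x)<0$ for $x\ne0$, $c_\psi<0$, and $m_2\ge1$. Integrating (\ref{eq:first}) against $\mu$ gives
\[e'(0)=-2\E[\sigma\sigma'\psi]-2c_\psi(m_2-1)\E[\xi\sigma\sigma']>0.\]

Let $\w(\tau)$ be the projection of one neuron of (\ref{eq:flow}) onto the column span of $X$, so that $\E\|\w(0)\|^2\le n$. It follows the gradient flow of $U$, and $2\E U(\w(\tau))/n\to\kappa_\tau$. Hence $\kappa_\tau$ is non-increasing, with some limit $\kappa_\infty$. For $\tau>\tau_0$,
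\[\frac d{d\tau}\|\w\|^2=2\sum_\al\big|\h[\al]\,\psi(\h[\al])\big|,\qquad\|\w(\tau)-\w(\tau_0)\|^2\le\tau\big(U(\w(\tau_0))-U(\w(\tau))\big).\]
Take expectations, divide by $n$, and let $n\to\infty$. This yields
\[2\int_0^\tau\!\!\int|x\psi(x)|\,d\nu_s(x)\,ds\le C(\tau_0)+\tau(\kappa_{\tau_0}-\kappa_\infty).\]
As $\tau_0$ is arbitrary, the left side is $o(\tau)$.

Suppose $e(s)\le R$. Since $\inf\sigma'>0$, the law $\nu_s$ then belongs to the set
\[\Big\{\nu:\ \int x^2d\nu\le CR,\ \int(\sigma')^2d\nu\le\kappa_0\Big\}.\]
This set is weakly compact. It excludes $\delta_0$, because $\sigma'$ has a strict maximum at 0 and so $\kappa_0<\sigma'(0)^2$. The lower semicontinuous functional $\int|x\psi|\,d\nu$ therefore has a positive minimum on it. It follows that such times $s\le\tau$ have Lebesgue measure $o(\tau)$.
\end{proof}

\section{Regularity of random inputs and random layers}\label{app:regular}

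We prove Proposition \ref{prop:regular}. Denote the matrix in either part by $Y$. It is a $(C/\sqrt n)$-Lipschitz function of a standard Gaussian matrix, in Frobenius norm. So for each unit vector $v$, the norm $\|Yv\|$ is within $\eps$ of $(\E\|Yv\|^2)^{1/2}$ with probability $1-Ce^{-c\eps^2n}$.

In part (a), $\E\|Yv\|^2=1$. In part (b), $\E\|Yv\|^2=v^\top\Phi v\le C$, with $\Phi$ taken at $\tau=0$, and $\Phi_{\al\al}\to1$ uniformly. Projecting $\sigma(X^\top\w)$ onto linear functions of $\w$ shows that $v^\top\Phi v\ge\|X\diag(\E\sigma'(\h(0)))v\|^2$. This is at least $c$ if $v$ has at most $\theta n$ nonzero entries.

Union bounds over the basis vectors and over a net of the sphere now give (i). The unit vectors with at most $\theta'n$ nonzero entries have a net, at any fixed precision, of size $\exp(Cn\theta'\log(1/\theta'))$. For small enough $\theta'$, a union bound over this net gives (ii).

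For (iii), let $R=(Y^\top Y-z\Id)^{-1}$. Both $\|R\|$ and $\|YR\|$ are deterministically bounded, so each entry of $R$ is $(C/\sqrt n)$-Lipschitz. Hence $\E|R-\E R|_4^4=O(1/n)$. In part (a), $\E R$ is a scalar matrix, by rotational invariance. In part (b), Lemma \ref{lem:resolvent} and Corollary \ref{cor:flow}(c) give $\E R\approx(\phi_0(G)/s-z\Id)^{-1}$, to which (\ref{eq:flat}) applies. In both cases $|R-m(z)\Id|_4\to0$ in probability, where $m$ is the limit Stieltjes transform. The real and imaginary parts of the functions $\lambda\mapsto(\lambda-z)^{-1}$ span a dense subspace of the continuous functions on any compact interval. Together with (i) and $|M|_4\le\|M\|$, this proves (iii). \qed

\end{document}
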